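# Optimal Vision-Guided Estimation of Crop Insurance Payouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference (PPI) combines crop cuts with field photos to estimate the average yield in each insurance zone without bias. An insurer's liability, however, has a kink at the trigger yield, so unbiased yields do not give unbiased payouts. We determine how accurately the average payout over $J$ zones can be estimated from $nJ$ crop cuts. We assume only that photo-adjusted crop cuts have variance at most $\sigma^2$. With $n$ crop cuts in every zone, no estimator has worst-case mean squared error below order $\sigma^2/(n\log J)$. When the same budget is allocated sequentially, the minimax error has order exactly $\sigma^2\log J/(nJ)$. The best allocation made in advance loses a further factor of exactly order $\log\log J$. For the hardest Lipschitz payout schedule, the order is $\sigma^2\log^2J/(nJ)$. These results also settle the order of the sample complexity of nested expectations. Multilevel Monte Carlo is optimal over Lipschitz outer functions, even among adaptive methods. At a kink, one of its two logarithmic factors can be removed and the other cannot.

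## 1 Introduction

Area-based crop insurance pays farmers when the average yield of their zone falls below a trigger. Yields are measured by crop cuts, which are expensive. Li et al. (2025) showed that field photos can supplement them through PPI. Their zone-level estimates are asymptotically unbiased, a property they emphasize because biased yield proxies are inadequate for insurers and reinsurers.

These parties ultimately need the total payout owed under the true yields. Converting an unbiased yield estimate into a payout reintroduces bias. Under a standard contract the bias has the same sign in every zone, so it does not average out over a portfolio. We therefore ask how many crop cuts the total payout requires, and where they should be taken.

We answer both questions up to constant factors. The main ingredients are a sequential estimator that improves on multilevel Monte Carlo, and lower bounds that apply to every adaptive way of collecting data. Neither needs a density for the zone means, and the estimator needs no moment of the yields beyond the second.

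Section 2 sets out the model and Section 3 reviews earlier approaches. Section 4 gives the estimator and its guarantee. Section 5 gives the matching lower bounds and their consequences, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Data and contracts

Zone $j=1,\ldots,J$ has average yield $\theta_j$. A field has yield $Y$, and its photo and covariates form $W$. A control function $f$ and a coefficient $\lambda$ have been learned from separate data. Whenever we draw a random field for a crop cut, we also photograph $r$ further random fields from its zone and record

$$Z=Y-\lambda f(W)+\frac{\lambda}{r}\sum_{k=1}^r f(W_k').$$

These records are i.i.d. within zone $j$ with mean $\theta_j$, and are independent across zones. Their average is the PPI estimator (Angelopoulos et al. 2023a,b). If $f$ is the conditional mean of $Y$ and $\lambda=r/(1+r)$, then

$$\operatorname{Var}(Z)=\operatorname{Var}(Y)\Big(1-R^2\frac{r}{1+r}\Big),\tag{1}$$

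where $R^2$ is measured within the zone. This is the efficiency formula of Li et al. (2025). Our only assumption is that $\operatorname{Var}(Z)\le\sigma^2$ in every zone, for a known $\sigma$.

A *trigger contract* is a payout schedule

$$\pi(\theta)=\int(\kappa-\theta)_+\,\mu(d\kappa),$$

where $\mu$ is a signed measure with bounded support and total variation one. A *kink* is an atom of $\mu$. The *standard contract* is $(\kappa-\theta)_+$. Up to scaling, the class also includes capped and layered contracts. The estimand is

$$\Pi=\frac1J\sum_{j=1}^J\pi(\theta_j).$$

A *sequential design* chooses the zone of each crop cut, and when to stop, using all earlier records and external randomness. Write $T_j$ for the number of crop cuts it takes in zone $j$. A design is *nonadaptive* if $(T_1,\ldots,T_J)$ is independent of the records.

We require $\mathbb E\sum_jT_j\le nJ$ under all distributions satisfying the variance bound. Let $\mathcal R_{\rm seq}(\pi)$ and $\mathcal R_{\rm non}(\pi)$ be the smallest worst-case mean squared errors for $\Pi$ attainable by the two kinds of design, with any estimator. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

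## 3 Prediction-powered inference for payouts

The natural estimator takes $n$ crop cuts per zone and plugs each PPI estimate into $\pi$. Under the standard contract and normal errors, a zone at the trigger is then overpaid by $\sigma/\sqrt{2\pi n}$ on average.

Better estimators barely help if the allocation stays equal. Estimating an average of absolute values from equally noisy observations is known to have logarithmic rates (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). Similar barriers arise for the whole distribution of means (Vinayak et al. 2019; *Replication Counts* 2027).

Work on PPI for many groups concerns the group means themselves (Li and Ignatiadis 2025; Emmenegger, Stahler, and Podimata 2026; Kawano, Li, and Parker 2026). Work on allocating labels in PPI treats asymptotically normal estimators (Kluger and Bates 2026; Ma and Candès 2026).

The closest earlier method is multilevel Monte Carlo (Giles 2008), in the randomized form of Rhee and Glynn (2015). It corrects a crude estimate by measuring fewer and fewer zones more and more precisely. For any 1-Lipschitz $\pi$, it gives error of order $\sigma^2\log^2J/(nJ)$.

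Bujok, Hambly, and Reisinger (2015) and Giles and Goda (2019) remove the logarithms by assuming that few means lie near the kink. Giles and Haji-Ali (2019) and Wang et al. (2022) study adaptive sampling for other functionals under regularity conditions on the distribution of the means. Such conditions are hard to justify when one drought can move many zones toward their triggers together. Without them, we know of no better upper bound than $\sigma^2\log^2J/(nJ)$. Nor do we know of a lower bound for unrestricted designs beyond the elementary $\sigma^2/(nJ)$.

## 4 Allocating the crop cuts

Our estimator has $L$ levels and a budget parameter $b>0$. Put

$$t_\ell=4^\ell\lceil b\rceil,\qquad h_\ell=\sigma/\sqrt{t_\ell},\qquad p_\ell=b/t_\ell,\qquad m=\max\{1,\lceil\log_4L\rceil\}.$$

Within a zone, $\bar Z(t)$ denotes the average of $t$ records and $\operatorname{Med}_k(t)$ the median of $k$ such averages. Every call uses fresh records.

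---

**Algorithm 1: Shortfall test $\varphi_\ell(\kappa)$**

At level $\ell=0$, return $\mathbf 1\{\operatorname{Med}_3(t_0)<\kappa\}$. At levels $\ell\ge1$, use one of two versions.

*Sequential version.*

1. For $s=0,\ldots,m$:
   - Compute $U_s=(\kappa-\operatorname{Med}_3(2^st_\ell))/h_\ell$.
   - If $U_s\le8$, return 0.
   - If $s=0$ and $U_0>L+8$, return 1.
2. Return 1.

*Nonadaptive version.* Return $\mathbf 1\{\kappa-\operatorname{Med}_{2m+1}(t_\ell)>8h_\ell\}$.

---

**Algorithm 2: Payout estimate for one zone**

1. Compute $A=\bar Z(t_0)$ and $M=\operatorname{Med}_3(t_0)$. Set $D_0=\int(\kappa-A)\mathbf 1\{M<\kappa\}\,\mu(d\kappa)$.
2. Independently for $\ell=1,\ldots,L$, set $D_\ell=0$ with probability $1-p_\ell$. Otherwise draw $\kappa\sim|\mu|$ and set
$$D_\ell=\frac1{p_\ell}\,\frac{d\mu}{d|\mu|}(\kappa)\,\big(\kappa-\bar Z(t_\ell)\big)\big(\varphi_\ell(\kappa)-\varphi_{\ell-1}(\kappa)\big).$$
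3. Return $\hat\pi=\sum_{\ell=0}^LD_\ell$.

---

In ordinary multilevel Monte Carlo, a zone at the trigger contributes noise at every level. Algorithm 2 instead telescopes the *decision* that a shortfall has occurred. The tests have false positive rates of order $1/L$, so such a zone rarely contributes a correction.

Achieving this rate nonadaptively multiplies the cost by $\log L$. The sequential test usually stops at its first stage, except on the few levels whose resolution is close to the zone's actual shortfall. This use of early stopping resembles sequential thresholding in sparse recovery (Malloy and Nowak 2014). All zones and levels can run in parallel, in $m+1$ rounds of fieldwork.

**Theorem 1.** *For every trigger contract, Algorithm 2 satisfies*

$$|\mathbb E\hat\pi-\pi(\theta)|\le\frac{C\sigma2^{-L}}{\sqrt b},\qquad \operatorname{Var}(\hat\pi)\le\frac{C\sigma^2}{b}.$$

*Its expected number of crop cuts is at most $4+CbL$ in the sequential version and $4+CbLm$ in the nonadaptive version. Consequently, for all $n\ge8$ and $J\ge16$,*

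$$\mathcal R_{\rm seq}(\pi)\le C\frac{\sigma^2\log J}{nJ},\qquad \mathcal R_{\rm non}(\pi)\le C\frac{\sigma^2\log J\,\log\log J}{nJ}.$$

The contracts may differ between zones without affecting these bounds.

## 5 Results

Our main result is that neither bound can be improved.

**Theorem 2.** *The following hold for all $n\ge1$ and $J\ge J_0$.*

*(a) If a trigger contract has a kink of mass $\mu_0\ne0$, then*

$$\mathcal R_{\rm seq}(\pi)\ge c\mu_0^2\frac{\sigma^2\log J}{nJ},\qquad \mathcal R_{\rm non}(\pi)\ge c\mu_0^2\frac{\sigma^2\log J\,\log\log J}{nJ}.$$

*(b) There is a 1-Lipschitz $\pi$, not depending on $n$ or $J$, for which*

$$\mathcal R_{\rm seq}(\pi)\ge c\frac{\sigma^2\log^2J}{nJ}.$$

*(c) Under the standard contract, any design that takes at most $t\ge1$ crop cuts in each zone has worst-case mean squared error at least $c\sigma^2/(t\min\{t,\log J\})$.*

*The constant $J_0$ is absolute, except that in (a) it may depend on $(\pi,\sigma)$ for nonstandard contracts. Parts (a) and (c) hold even for two-valued records.*

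Part (c) adapts the known moment-matching arguments cited in Section 3 and is included for comparison. Parts (a) and (b) are new to our knowledge. Table 1 collects the rates.

**Table 1:** Order of the minimax mean squared error for $n\ge8$ and large $J$.

| Contract | Design | Order |
|---|---|---|
| Standard | $n$ crop cuts per zone | at least $\sigma^2/(n\log J)$ |
| Trigger contract with a kink | Best nonadaptive | $\sigma^2\log J\log\log J/(nJ)$ |
| Trigger contract with a kink | Best sequential | $\sigma^2\log J/(nJ)$ |
| Hardest Lipschitz schedule | Best of either kind | $\sigma^2\log^2J/(nJ)$ |

The logarithm in the sequential rate is due precisely to the kink.

**Proposition 1.** *If a trigger contract has no kink, then $\mathcal R_{\rm seq}(\pi)=o(\sigma^2\log J/(nJ))$ as $J\to\infty$, uniformly in $n\ge8$.*

Photos enter through $\sigma$. For the standard contract, rescaling the records about the trigger shows that both minimax errors are exactly proportional to $\sigma^2$. Photos thus reduce them by the factor in (1).

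Access to the raw photos cannot circumvent Theorem 2. Take $Y=Z+f(W)-\mathbb Ef(W)$, where $W$ has a known law and is independent of $Z$. Then the photos may explain any share of the variance of $Y$, yet beyond recovering $Z$ they supply only external randomness.

The theorems also give the price of making each zone's payout nearly unbiased.

**Corollary 1.** *Fix the standard contract, $n\ge8$, and $0<\beta\le\beta_0$, where $\beta_0$ is an absolute constant. Consider single-zone procedures that use at most $n$ crop cuts in expectation and have bias at most $\beta\sigma/\sqrt n$ under every admissible distribution. Their smallest worst-case variance has order $\sigma^2\log(1/\beta)/n$.*

Finally, suppose there is an unlimited supply of zones drawn i.i.d. from an unknown population with $\operatorname{Var}(\theta)\le\sigma^2$. The estimand $\mathbb E\,\pi(\theta)$ is then a nested expectation.

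**Corollary 2.** *As $\varepsilon/\sigma\to0$, the expected number of records needed to estimate $\mathbb E\,\pi(\theta)$ with worst-case root mean squared error $\varepsilon$ has order*

$$\frac{\sigma^2}{\varepsilon^2}\log\frac\sigma\varepsilon\quad\text{for the standard contract},\qquad \frac{\sigma^2}{\varepsilon^2}\log^2\frac\sigma\varepsilon\quad\text{for the hardest 1-Lipschitz }\pi.$$

## 6 Summary and discussion

Equal allocation suits the estimation of individual zone yields, but it is poorly suited to estimating a portfolio's liability. With a suitable sequential allocation, the average payout can be estimated as accurately as the average yield, apart from one unavoidable logarithm. Splitting the budget between the two designs serves both purposes at a constant-factor cost.

These are worst-case results. We have not optimized the constants or run experiments. With a few hundred zones the logarithms are small, and the practically relevant comparison is with equal allocation. The estimator needs a variance bound and meets its budget in expectation. It occasionally samples one zone very heavily, which Theorem 2(c) shows is necessary. Its zone-level values can be negative, so it is intended for portfolio accounting and not for setting individual payments. Sharp constants and adaptation to unknown $\sigma$ remain open.

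# Appendix

## A Discussion and proof of Theorem 1

The proof rests on bounding the errors and costs of the tests *summed over levels*. Fix a zone with mean $\theta$ and a trigger $\kappa$, and define

$$x_\ell=\frac{\kappa-\theta}{h_\ell},\qquad e_\ell=\mathbb P\big(\varphi_\ell(\kappa)\ne\mathbf 1\{x_\ell>4\}\big).$$

Note that $x_\ell=2x_{\ell-1}$. Let $c_\ell t_\ell$ be the expected number of records used by $\varphi_\ell(\kappa)$.

**Lemma 1.** *In both versions of the test, $e_\ell\le Cx_\ell^{-4}$ whenever $|x_\ell|\ge16$, and*

$$\sum_{\ell=0}^L(1+x_\ell^2)e_\ell\le C.\tag{2}$$

*In the nonadaptive version, $c_\ell\le2m+1$. In the sequential version, for every $L'\le L$,*

$$\sum_{\ell\le L'}c_\ell\le C\big(L'+\sqrt L\log(L+8)\big).\tag{3}$$

*Proof.* If a median deviates from $\theta$ by a given amount, then so do more than half of the underlying averages. Chebyshev's inequality therefore gives

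$$\mathbb P\big(|\operatorname{Med}_3(2^st_\ell)-\theta|\ge uh_\ell\big)\le3\cdot4^{-s}u^{-4},\tag{4}$$

and, for $u\ge4$,

$$\mathbb P\big(|\operatorname{Med}_{2m+1}(t_\ell)-\theta|\ge uh_\ell\big)\le4^mu^{-2m-2}\le\frac{16}{Lu^4}.\tag{5}$$

At level zero, (4) shows that $e_0\le3x_0^{-4}$ when $|x_0|>4$. Hence $(1+x_0^2)e_0\le C$. For $\ell\ge1$ there are three cases.

*Case $x_\ell\le4$.* Put $y=8-x_\ell\ge4$, so that $1+x_\ell^2\le2y^2$. The sequential test returns 1 only if $U_0>L+8$ or $U_m>8$. Thus

$$e_\ell\le3(L+y)^{-4}+\frac{3}{Ly^4}.$$

For the nonadaptive test, (5) gives $e_\ell\le16/(Ly^4)$. In both versions, $e_\ell\le Cy^{-4}$ and $(1+x_\ell^2)e_\ell\le C/L$. These levels contribute at most $C$ to (2).

*Case $x_\ell\ge16$.* Returning 0 requires a deviation of at least $(x_\ell-8)h_\ell\ge x_\ell h_\ell/2$. Summing (4) over stages, or applying (5), gives $e_\ell\le Cx_\ell^{-4}$. These levels contribute a bounded geometric series.

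*Case $4<x_\ell<16$.* There are at most two such levels, and each contributes at most 257.

This proves the error bounds. The nonadaptive cost bound is immediate, and $c_0=3$.

The sequential test never uses more than $6\cdot2^mt_\ell\le12\sqrt L\,t_\ell$ records. If $x_\ell\le4$, each stage is passed with probability at most $3/256$, so

$$c_\ell\le3\sum_{s\ge0}(6/256)^s\le4.$$

If $x_\ell\ge2(L+8)$, the test continues beyond stage zero with probability at most $3(L+8)^{-4}$, so again $c_\ell\le4$. At most $\log_2(L+8)$ levels lie between these two ranges. This proves (3). ∎

*Proof of Theorem 1.* Write $q_\ell(\kappa)=\mathbb E\varphi_\ell(\kappa)$. The averages are independent of the tests, so the expectations telescope:

$$\mathbb E\hat\pi=\int(\kappa-\theta)q_L(\kappa)\,\mu(d\kappa).$$

By (2),

$$|(\kappa-\theta)q_L(\kappa)-(\kappa-\theta)_+|\le h_L|x_L|\big(e_L+\mathbf 1\{0<x_L\le4\}\big)\le Ch_L.$$

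Since $h_L\le\sigma2^{-L}/\sqrt b$, the bias bound follows.

For fixed $\kappa$, the integrand in $D_0$ has variance at most

$$h_0^2+(\kappa-\theta)^2q_0(1-q_0)\le h_0^2\big(1+x_0^2\min\{1,3x_0^{-4}\}\big)\le3h_0^2.$$

Minkowski's integral inequality gives $\operatorname{Var}(D_0)\le3\sigma^2/b$.

For $\ell\ge1$, we have $\mathbb E(\kappa-\bar Z(t_\ell))^2\le h_\ell^2(1+x_\ell^2)$ and $h_\ell^2/p_\ell=\sigma^2/b$. Therefore

$$\mathbb ED_\ell^2\le\frac{\sigma^2}{b}\int(1+x_\ell^2)\big(e_\ell+e_{\ell-1}+\mathbf 1\{4<x_\ell\le8\}\big)\,|\mu|(d\kappa).\tag{6}$$

Now $1+x_\ell^2\le4(1+x_{\ell-1}^2)$, and for each $\kappa$ the indicator is nonzero on at most one level. By (2), the right sides of (6) sum to at most $C\sigma^2/b$. The $D_\ell$ are independent, so the variance bound follows.

The expected number of crop cuts is at most

$$4\lceil b\rceil+b\sum_{\ell=1}^L\int(1+c_\ell+c_{\ell-1})\,|\mu|(d\kappa),$$

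and Lemma 1 gives the stated bounds.

Finally, take $L=\lceil\log_4J\rceil$ and average independent runs over the zones. The mean squared error is at most

$$\frac{C\sigma^2}{b}\big(4^{-L}+J^{-1}\big)\le\frac{C\sigma^2}{bJ}.$$

For $n\ge8$, the budget permits $b=cn/L$ in the sequential version and $b=cn/(Lm)$ in the nonadaptive version. ∎

## B Discussion and proof of Theorem 2

We perturb the distribution of zone means at about $\log J$ scales simultaneously. The difficulty is that a sequential design can abandon uninformative zones and might learn about all scales at once. Lemma 2 reduces the problem to one zone; reductions of this kind were used by Lee and Valiant (2021). Lemma 3 then limits what a stopping rule can gain, summed across scales.

By translating and rescaling, we take $\sigma=1$ and place the kink at zero. In this appendix, $t_k=4^k$ for $k\ge0$, and $t_{-1}=0$.

### B.1 Two lemmas

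Consider a family of record distributions indexed by their mean. Let $G$ be a finitely supported prior on the mean, and let $s$ satisfy $\int s\,dG=0$ and $|s|\le1/2$. Put

$$G'=(1+s)G,\qquad \Delta=\Big|\int s\pi\,dG\Big|.$$

Draw the zone means i.i.d. from $G$ or from $G'$. Let $m_j(t)$ be the posterior mean of $s(\theta_j)$ under $G$, given the first $t$ records of zone $j$.

**Lemma 2.** *Suppose $\sum_j\mathbb E_Gm_j(T_j)^2\le1/8$, and $\operatorname{Var}(\pi(\theta))\le J\Delta^2/128$ under both priors. Then every estimator has worst-case mean squared error at least $\Delta^2/64$.*

*Proof.* Generate every zone's infinite sequence of records in advance. Let $\mathcal F_t$ contain the first $t$ records of zone $j$, all records of the other zones, and the external randomness. Then $T_j$ is a stopping time, and $m_j(t)$ is a bounded martingale with $m_j(0)=0$. In particular, $\mathbb E_Gm_j(T_j)=0$.

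The design's own choices cancel from the likelihood ratio of the observed data, which equals $\prod_j(1+m_j(T_j))$. For $|v|\le1/2$ we have $-\log(1+v)\le-v+v^2$. Hence the Kullback–Leibler divergence is at most $\sum_j\mathbb E_Gm_j(T_j)^2$. By Pinsker's inequality, the total variation distance is at most $1/4$.

The two prior means of $\Pi$ differ by $\Delta$. Under at least one prior, the estimator must therefore be at least $\Delta/2$ from that prior's mean with probability at least $3/8$. By Chebyshev's inequality, $\Pi$ is more than $\Delta/4$ from that mean with probability at most $1/8$. Thus the error is at least $\Delta/4$ with probability at least $1/4$. ∎

For one zone, drop the index $j$. Let $K$ be the smallest $k\ge-1$ with $t_k\ge T$. Then $t_K\le4T$, and

$$\{K\ge k\}=\{T>t_{k-1}\}\in\mathcal F_{t_{k-1}}\qquad(k\ge0).$$

Optional stopping gives $\mathbb E_Gm(T)^2\le\mathbb E_Gm(t_K)^2$. The event $K=-1$ contributes zero.

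**Lemma 3.** *Let $\epsilon_1,\epsilon_2,\ldots$ be i.i.d. fair signs or standard normals, and put $z_k=2^{-k}\sum_{i\le t_k}\epsilon_i$. Let $T$ be a stopping time for this sequence, possibly using independent randomness. Then*

$$\sum_{k\ge0}t_k\,\mathbb E[\cosh(2z_k);K\ge k]\le C\,\mathbb ET.$$

*Proof.* For $k\ge1$, the variable $z_k-z_{k-1}/2$ is independent of the past and is sub-Gaussian with variance parameter $3/4$. Consequently,

$$\mathbb E[\cosh(2z_k)\mid\text{past}]\le e^{3/2}\cosh z_{k-1}\le\tfrac18\cosh(2z_{k-1})+21.$$

The last step uses $e^{3/2}y\le y^2/4+e^3$ and $\cosh(2z)=2\cosh^2z-1$.

Write $B_k$ for the $k$th summand, which is finite, and set $B_{-1}=0$. The event $\{K\ge k\}$ is determined by the past and is contained in $\{K\ge k-1\}$. Hence

$$B_k\le\tfrac12B_{k-1}+21t_k\,\mathbb P(K\ge k).$$

This also holds for $k=0$, since $\mathbb E\cosh(2z_0)\le e^2$. Summing over a finite range and passing to the limit gives

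$$\sum_kB_k\le42\sum_kt_k\,\mathbb P(K\ge k)\le56\,\mathbb Et_K\le224\,\mathbb ET.\qquad∎$$

For parts (a) and (b), set $L=\lfloor\tfrac13\log_4J\rfloor$ and use the $L$ levels

$$\mathcal L=\{\ell_0+1,\ldots,\ell_0+L\},\qquad \ell_0=\lceil\log_4n\rceil+L.$$

Every $\ell\in\mathcal L$ satisfies

$$n4^L\le4^\ell\le4nJ^{2/3}.\tag{7}$$

All sums over $\ell$ below are restricted to $\mathcal L$.

Our perturbations have a size parameter $a$ with $c\le a\sqrt{nJ}\le C\log J$. They satisfy $|s|\le2a\max_{\mathcal L}2^\ell$, so (7) gives $|s|\le1/2$ for large $J$. Our priors are supported on $|\theta|\le C2^{-L}/\sqrt n$, and $\Delta$ is of order $a$. Because $\pi$ is 1-Lipschitz, the variance condition of Lemma 2 also holds for large $J$. It remains in each case to compute $\Delta$ and bound $\mathbb E_Gm(T)^2$.

### B.2 Proof of part (a)

Let the records be $\pm1$ with mean $\theta$. Let $G$ put mass $1/2$ at zero and mass $1/(4L)$ at each of $\pm2^{-\ell}$, for $\ell\in\mathcal L$. Define

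$$s(\pm2^{-\ell})=a2^\ell,\qquad s(0)=-\frac aL\sum_\ell2^\ell.$$

Then $\int s\,dG=0$. As $h\downarrow0$,

$$\pi(h)+\pi(-h)-2\pi(0)=\int(h-|\kappa|)_+\,\mu(d\kappa)=h(\mu_0+o(1)),$$

with no error term for the standard contract. Hence $\Delta=a(|\mu_0|+o(1))/4$.

Let $\mathbb E_0$ denote expectation when this zone has mean zero and the other means are drawn from $G$. Since $G(\{0\})=1/2$, we have $\mathbb E_0T\le2\,\mathbb E_GT$.

Suppose the first $t$ records have sum $X$. The likelihood ratio of the equal mixture of $\pm2^{-\ell}$ against zero is

$$\Lambda_\ell(t)=(1-4^{-\ell})^{t/2}\cosh\big(X\operatorname{artanh}2^{-\ell}\big)\le\cosh(2^{1-\ell}X).\tag{8}$$

The likelihood ratio of $G$ against zero is

$$D=\frac12+\frac1{2L}\sum_\ell\Lambda_\ell.$$

Bayes' rule and a change of measure give, at any finite stopping time,

$$m=\frac{a}{2LD}\sum_\ell2^\ell(\Lambda_\ell-1),\qquad \mathbb E_Gm^2=\mathbb E_0[Dm^2].$$

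For any set $\mathcal A\subseteq\mathcal L$, put

$$V=-\sum_{\ell\in\mathcal A}2^\ell+\sum_{\ell\notin\mathcal A}2^\ell(\Lambda_\ell-1).$$

By Cauchy–Schwarz,

$$\Big(\sum_{\ell\in\mathcal A}2^\ell\Lambda_\ell\Big)^2\le2LD\sum_{\ell\in\mathcal A}t_\ell\Lambda_\ell.$$

Since $D\ge1/2$, it follows that

$$Dm^2\le\frac{a^2}{L}\sum_{\ell\in\mathcal A}t_\ell\Lambda_\ell+\frac{a^2}{L^2}V^2.\tag{9}$$

*Sequential designs.* On $\{K=k\}$, evaluate (9) at time $t_k$ with $\mathcal A=\{\ell\le k\}$. For $\ell>k$, put $u=2^{k-\ell}\le1/2$. Formula (8) gives

$$1-u^2\le\Lambda_\ell(t_k)\le\cosh(2uz_k)\le1+4u^2(\cosh z_k-1).$$

Thus $|\Lambda_\ell(t_k)-1|\le4u^2\cosh z_k$. Summing the two geometric series in $V$ yields $|V|\le6\cdot2^k\cosh z_k$, and so

$$V^2\le36\,t_k\cosh(2z_k).$$

For the first term of (9), note that $\Lambda_\ell$ is a nonnegative martingale under $\mathbb E_0$. Optional stopping and (8) give

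$$\mathbb E_0[\Lambda_\ell(t_K);K\ge\ell]\le\mathbb E_0[\Lambda_\ell(t_\ell);K\ge\ell]\le\mathbb E_0[\cosh(2z_\ell);K\ge\ell].$$

Lemma 3 now controls both terms of (9):

$$\mathbb E_Gm(T)^2\le\frac{Ca^2}{L}\mathbb E_0T\le\frac{Ca^2}{L}\mathbb E_GT.$$

Summing over zones gives at most $Ca^2nJ/L$. Lemma 2 applies with $a^2=cL/(nJ)$, proving the first bound.

*Nonadaptive designs.* Condition on $T=t\ge1$. Put $u_\ell=t/t_\ell$ and take $\mathcal A=\{\ell:u_\ell\ge\tfrac12\log L\}$. Since $\mathbb E_0\Lambda_\ell=1$,

$$\mathbb E_0\sum_{\ell\in\mathcal A}t_\ell\Lambda_\ell\le\frac{Ct}{\log L}.$$

Also,

$$\mathbb E_0(\Lambda_\ell-1)^2=\frac{(1+4^{-\ell})^t+(1-4^{-\ell})^t}{2}-1\le\cosh u_\ell-1\le u_\ell^2e^{u_\ell}.$$

For $\ell\notin\mathcal A$, the $L^2$ norm of $2^\ell(\Lambda_\ell-1)$ is therefore at most $\sqrt{tu_\ell}\,L^{1/4}$. Minkowski's inequality and the geometric spacing of the $u_\ell$ give

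$$\mathbb E_0V^2\le Ct\sqrt L\log L\le\frac{CtL}{\log L}.$$

Substitution in (9) shows that $\mathbb E_Gm(t)^2\le Ca^2t/(L\log L)$. Lemma 2 applies with $a^2=cL\log L/(nJ)$, proving the second bound. ∎

### B.3 Proof of part (b)

Consider the points $\theta=\sum_id_i2^{-i}$, where $i$ ranges over the positive even integers and $d_i\in\{-1,0,1\}$. On this set define

$$\pi(\theta)=\frac14\sum_i|d_i|2^{-i}.$$

If two digit sequences first differ at $i$, the corresponding points are at least $2^{-i}/3$ apart. Their values of $\pi$ differ by at most $2^{-i}/3$. So $\pi$ is well defined and 1-Lipschitz, and it extends to a 1-Lipschitz function on $\mathbb R$.

Let the records be $N(\theta,1)$. Under $G$, the digits at even $\ell\in\mathcal L$ are independent and take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. All other digits are zero. With $\chi(d)=2|d|-1$, set

$$s(\theta)=\frac aL\sum_{\ell\text{ even}}2^\ell\chi(d_\ell).$$

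Since $\mathbb E\chi(d)=0$ and $\mathbb E[\chi(d)|d|]=1/2$, we have $\int s\,dG=0$ and $\Delta\ge a/24$.

Consider time $t_k$ and an even level $\ell>k$. Write $u=2^{k-\ell}$, and let $z_k$ be the standardized sum of the errors about the true $\theta$. Given the records and all other digits, the likelihood ratio of $\{|d_\ell|=1\}$ against $\{d_\ell=0\}$ is

$$\Lambda=e^{-u^2/2}\cosh(uz_k+u^2d_\ell).$$

The argument of the hyperbolic cosine depends only on the records and the other digits. The conditional mean of $\chi(d_\ell)$ is $(\Lambda-1)/(\Lambda+1)$. Using $0\le\log\cosh y\le y^2/2$, we obtain

$$\left|\frac{\Lambda-1}{\Lambda+1}\right|\le\frac{|\log\Lambda|}{2}\le u^2(1+z_k^2).$$

For $\ell\le k$, simply use $|\chi|=1$. Averaging over the unobserved digits and summing over levels gives

$$|m(t_k)|\le\frac{3a}{L}\,2^k\,\mathbb E_G[1+z_k^2\mid\mathcal F_{t_k}].$$

Apply Jensen's inequality and the bound $(1+z^2)^2\le\tfrac32\cosh(2z)$. Then use Lemma 3, treating $\theta$ as independent randomness. This yields

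$$\mathbb E_Gm(T)^2\le\frac{Ca^2}{L^2}\sum_kt_k\,\mathbb E_G[\cosh(2z_k);K=k]\le\frac{Ca^2}{L^2}\mathbb E_GT.$$

Lemma 2 applies with $a=cL/\sqrt{nJ}$. ∎

### B.4 Proof of part (c)

Give the estimator exactly $t$ records from each zone, each equal to $\pm1$.

Bernstein (1914) showed that the best uniform approximation to $|x|$ on $[-1,1]$ by polynomials of degree $k$ has error at least $c/k$. By duality (see Cai and Low 2011, Lemma 1), there are two priors on $[-\rho,\rho]$ that share their first $k$ moments and whose means of $|\theta|$ differ by at least $c\rho/k$. Since $\pi(\theta)=(|\theta|-\theta)/2$, their means of $\pi$ differ by some $\Delta\ge c\rho/k$.

If $t\le\log J$, take $\rho=1$ and $k=t$. The two laws of the data then coincide.

Otherwise, take $\rho^2=(\log J)/t$ and $k=\lceil8\log J\rceil$. Expand the likelihood ratio $\prod_i(1+\theta Z_i)$ in products of signs, which are orthonormal under mean zero. The total variation distance for one zone is at most

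$$\Big(\sum_{i>k}\frac{(t\rho^2)^i}{i!}\Big)^{1/2}\le\Big(\frac{et\rho^2}{k}\Big)^{k/2}\le J^{-4}.$$

For all zones together it is at most $J^{-3}$.

In both cases, $\operatorname{Var}(\pi(\theta))\le\rho^2=o(J\Delta^2)$. The last paragraph of the proof of Lemma 2 gives risk at least $c\rho^2/k^2$, as claimed. ∎

## C Additional results

### C.1 Lipschitz schedules

We recall the standard multilevel bound that matches Theorem 2(b). Return to the notation of Section 4. Use $D_0=\pi(\bar Z(t_0))$, and on each selected level use

$$D_\ell=\frac{\pi(\bar Z(t_\ell))-\pi(\bar Z(t_{\ell-1}))}{p_\ell}.$$

For 1-Lipschitz $\pi$, the bias is at most $h_L$ and the variance is at most $(5L+1)\sigma^2/b$. The expected cost is at most $1+3bL$. Taking $L=\lceil\log_4J\rceil$ and $b=cn/L$ gives $\mathcal R_{\rm non}(\pi)\le C\sigma^2\log^2J/(nJ)$.

### C.2 Proof of Proposition 1

Take $L=\lceil\log_4J\rceil$, $L_0=\lceil L^{3/4}\rceil$ and $b=cn/L_0$. In the sequential version of Algorithm 2, multiply $p_\ell$ by $L_0/L$ for every $\ell>L_0$.

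By (3), the expected cost is at most $4+CbL_0\le n$. The bias and the levels up to $L_0$ contribute $O(\sigma^2L_0/(nJ))$ to the mean squared error.

The remaining levels contribute at most $C\sigma^2L/(nJ)$ times the largest value, over $\theta$, of the sum over $\ell>L_0$ of the integrals in (6). Put $\delta=\sigma2^{-L_0/2}$ and split each integral according to whether $|\kappa-\theta|\le\delta$.

By (2), the nearby triggers contribute at most $C\sup_\theta|\mu|([\theta-\delta,\theta+\delta])$. This tends to zero because $\mu$ has no atoms. For the other triggers, $|x_{L_0}|\ge2^{L_0/2}$. The bound $e_\ell\le Cx_\ell^{-4}$ shows that they contribute at most $C2^{-L_0}$, which also tends to zero. ∎

### C.3 Proofs of the corollaries

For the upper bound in Corollary 1, use Theorem 1 with $L=\lceil2\log_2(1/\beta)\rceil$ and $b=cn/L$. The variance is at most $C\sigma^2L/n$. The bias is at most $C\beta^2\sigma\sqrt{L/n}$, which is below $\beta\sigma/\sqrt n$ for small $\beta$.

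Conversely, suppose a procedure meets the bias and cost constraints and has worst-case variance $v$. Run it independently in $J=\lfloor\beta^{-2}\rfloor$ zones. Theorem 2(a) gives

$$\frac vJ+\frac{\beta^2\sigma^2}{n}\ge\frac{c\sigma^2\log J}{nJ}.$$

Hence $v\ge\sigma^2(c\log J-1)/n$, which proves Corollary 1.

For the upper bounds in Corollary 2, draw $J$ zones and apply Theorem 1 or Section C.1 with $n=8$. Sampling the zones adds at most $C\sigma^2/J$ to the mean squared error.

For the lower bounds, given an expected budget $N$, use the priors of Sections B.2 and B.3 with $n=1$ and $J=\lceil N\rceil$. They now serve as two possible populations, whose estimands differ by exactly $\Delta$. The bounds on $\mathbb E_Gm_j(T_j)^2$ are linear in $\mathbb E_GT_j$, so they can be summed over an unlimited supply of zones. This is legitimate because $m_j(0)=0$ and the expected number of sampled zones is at most $N$.

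The testing argument of Lemma 2 then gives mean squared error at least $c\sigma^2\log N/N$ for the standard contract, and at least $c\sigma^2\log^2N/N$ for the function of Section B.3. Solving for $N$ completes the proof. ∎
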